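# A Short Proof of the Machine Learning Forecast Expansion under Explicit Representer Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Ma, Neuhierl and Schilling state that pooled neural network and spline forecasts of expected returns have the same first-order expansion. We give a short proof that rests on one exponential moment bound and one union bound. We assume a sub-Gaussian factor model with characteristics independent across assets, and bounded function classes that approximate the truth. We also require that the entropy of the classes and the size of the Riesz representers be small relative to the cross-section, and that the fits can be perturbed along these representers. The theorem as printed in their 2024 manuscript needs none of our additions, because its approximation condition is degenerate. An example shows that merely interchanging the infimum and supremum in that condition makes the theorem false.

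## 1 Introduction

Expected returns are now routinely forecast by fitting one flexible function to a panel of returns and characteristics, as in Gu et al. (2020). Liao et al. (2024), henceforth LMNS, construct confidence intervals for such forecasts. Their central result, Theorem 1, says that the forecast error is asymptotically a weighted average of factor shocks, with the same weights for a neural network as for a spline regression.

In this paper, we give an elementary proof. The one hard step is to replace a population inner product by its sample version, at a function fitted on the same sample. Sieve theory does this in two stages: it derives a rate of convergence, and then proves stochastic equicontinuity on a shrinking neighborhood. We show instead that the replacement error of *every* function in the class is bounded by a multiple of its excess training loss, up to a negligible term. The least squares fit has essentially no excess training loss, so the step follows at once. The proof uses no preliminary rate, chaining, peeling or symmetrization.

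The hypotheses of the theorem need care, and we establish three things.

First, the theorem holds exactly as printed, with no further assumption. The reason is unsatisfying: the printed approximation condition forces every function in the class to lie within $o(1/T)$ of the truth.

Second, the obvious repair of that condition makes the theorem false.

Third, the expansion holds for nondegenerate classes once the conditions behind a Riesz representer argument are written out. This is our Theorem 1, and the printed statement corresponds to the zero representer. We add bounded betas, weakly correlated idiosyncratic returns, bounded classes, and a bound on the representers relative to $N$ and $T$. We also impose the perturbation condition in the direction of the representers. That last condition is assumed in general, and we verify it for the equally weighted portfolio when the classes have an intercept.

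Under further conditions on the spline design and the variance, the validity of the spline standard error follows in a few lines.

### Related Literature

The closest work is the argument outlined in Appendix A.2 of LMNS. It combines a Riesz representer with M-estimation theory (Theorem 3.2.5 of van der Vaart and Wellner, 1996) to reach their Lemma 8. We keep their representer and use none of their lemmas. Our comparison is with that outline, and our remarks on printed assumptions concern the November 2024 manuscript. A later version, Liao et al. (2025), states the expansion under three appendix assumptions. We have not examined those assumptions or the full proof given there, and we know of no other proof.

The use of representers, and the perturbation of the fit along them, come from Shen (1997) and Chen and Shen (1998). See also Chen and White (1999), Chen and Pouzo (2015) and Chen et al. (2023). The residual term in our Theorem 1 is the correction of Newey (1994) and Chernozhukov et al. (2018). Making it vanish is the principle behind van der Laan and Rubin (2006).

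Letting a negative quadratic term absorb the fluctuations of a process is the "offset" method of Liang et al. (2015), with antecedents in Lee et al. (1996) and Györfi et al. (2002). Those authors use it to bound prediction risk. We apply it to the remainder of the expansion, using independence over dates for the shocks and independence over assets for the characteristics.

Finally, Barendse and Cheng (2026) and Quaini (2026) develop debiased inference for Sharpe ratios and forecast comparisons, respectively. The former also treat dates as the independent units when analyzing pooled networks.

## 2 Background and Intuition

### 2.1 Pooled Least Squares

For assets $i\le N$ and dates $t\le T$, excess returns satisfy

$$y_{i,t}=g(x_{i,t-1})+e_{i,t},\qquad e_{i,t}=\beta_{i,t-1}'v_t+u_{i,t},\qquad \beta_{i,t-1}=g_\beta(x_{i,t-1}).$$

Here $v_t$ is the factor shock and $u_{i,t}$ is the idiosyncratic return. Let $X$ collect all characteristics through date $T$. Limits are taken as $T\to\infty$, and $N$ and the function classes may depend on $T$.

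Identify a function $h$ with the array $h(x_{i,t-1})$, and let $\mu$ be the average of the $NT$ laws of $x_{i,t-1}$. Define

$$\langle a,b\rangle_n=\frac1{NT}\sum_{i,t}a_{i,t}b_{i,t},\qquad \langle h,k\rangle=\int hk\,d\mu,\qquad d(k,\mathcal G)=\inf_{h\in\mathcal G}\|k-h\|_\infty .$$

The norms of the two inner products are $\|\cdot\|_n$ and $\|\cdot\|$.

The class $\mathcal G$ is either the machine learning class $\mathcal G_{\rm ML}$ or the spline class $\mathcal G_B$. The fit $\widehat g$ is a measurable minimizer of $Q(h)=\|y-h\|_n^2$ over $\mathcal G$, with residuals $\widehat e=y-\widehat g$. The forecast and its target are

$$\widehat z=\sum_j w_j\widehat g(x_{j,T}),\qquad z=\sum_j w_jg(x_{j,T}).$$

The weights may depend on $X$. Their absolute sum is bounded, and we rescale so that $\sum_j|w_j|\le1$. Theorem 1 of LMNS asserts that

$$\widehat z-z=\frac1{NT}\sum_{i,t}\zeta^*(x_{i,t-1})\beta_{i,t-1}'v_t+o_P(T^{-1/2}), \tag{2.1}$$

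with one function $\zeta^*$ serving both classes.

### 2.2 The Challenge of the Approximation Condition

Assumption 2(ii) of LMNS requires, for an unspecified sequence $\tau_T$,

$$\varphi_{\mathcal G}:=\inf_{k\in\mathcal G}\ \sup_{h\in(\tau_Tg+\mathcal G)\cup\{g\}}\|k-h\|_\infty=o(T^{-1}). \tag{2.2}$$

**Proposition 1.** *(a) Under the assumptions of LMNS as printed, $\sup_{h\in\mathcal G}\|h-g\|_\infty\le3\varphi_{\mathcal G}$, and (2.1) holds for both classes with $\zeta^*=0$.*

*(b) Suppose the infimum and supremum in (2.2) are interchanged. Then there is a model satisfying their assumptions in which no single $\zeta^*$ gives (2.1) for both classes.*

In the example, a network and an additive spline both contain $g$. Only the network can fit the realized factor exposure, so the two forecasts differ at order $T^{-1/2}$. A meaningful theorem must therefore require that both fits can respond to the data in the direction that matters for the portfolio.

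## 3 The Common Forecast Expansion

### 3.1 Method: Bounding the Remainder by the Loss

LMNS work on the span $\mathcal A$ of differences of functions in $\mathcal G_{\rm ML}\cup\mathcal G_B$, which they take to be a finite-dimensional Hilbert space under $\langle\cdot,\cdot\rangle$. If the vector $\pi$ lists an orthonormal basis, evaluation at $x$ is represented by the *Riesz kernel*

$$m(x,\cdot)=\pi(x)'\pi(\cdot).$$

This kernel is determined by $\mu$ and the union of the two classes. We allow any nonrandom kernel $m$ that represents evaluation approximately, so $\mathcal A$ need not be finite-dimensional. Let $M$ bound $|m|$, and put

$$m_j=m(x_{j,T},\cdot),\qquad \zeta^*=\sum_jw_jm_j,\qquad D_j(\Delta)=\langle\Delta,m_j\rangle-\langle\Delta,m_j\rangle_n .$$

The estimation error $\widehat\Delta=\widehat g-g$ equals $e-\widehat e$ on the sample. This gives the exact identity

$$\begin{aligned}\widehat z-z={}&\langle\beta'v,\zeta^*\rangle_n-\langle\widehat e,\zeta^*\rangle_n+\langle u,\zeta^*\rangle_n\\&+\sum_jw_j\big[\widehat\Delta(x_{j,T})-\langle\widehat\Delta,m_j\rangle\big]+\sum_jw_jD_j(\widehat\Delta).\end{aligned} \tag{3.1}$$

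The first term is the leading term of (2.1). The second is a first-order condition, the third diversifies away, and the fourth is small by the choice of kernel. Only the last term takes work. Lemma 1 in the appendix bounds it through $Q(\widehat g)-Q(g)$.

### 3.2 Theory

The formal assumptions are in Appendix A. Assumption 1 describes the data, and Assumption 2 the classes. Assumption 3 says that $m$ represents evaluation and that

$$M\,p(\mathcal G)\log(NT)=o\big(\min\{\sqrt N,\ N/\sqrt T\}\big), \tag{3.2}$$

where $p(\mathcal G)$ is the exponent in the covering number. If $M$ is bounded and $T=O(N)$, then (3.2) follows from the LMNS condition $p(\mathcal G)\log(NT)=o(\sqrt T)$. Assumption 4 is the perturbation condition.

**Theorem 1.** *Under Assumptions 1–3, for both $\mathcal G=\mathcal G_{\rm ML}$ and $\mathcal G=\mathcal G_B$,*

$$\widehat z-z=\frac1{NT}\sum_{i,t}\zeta^*(x_{i,t-1})\beta_{i,t-1}'v_t-\langle\widehat e,\zeta^*\rangle_n+o_P(T^{-1/2}). \tag{3.3}$$

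*If Assumption 4 also holds, then $\langle\widehat e,\zeta^*\rangle_n=o_P(T^{-1/2})$, so both classes satisfy (2.1) with the same $\zeta^*$.*

Under Assumptions 1–3, the condition $\langle\widehat e,\zeta^*\rangle_n=o_P(T^{-1/2})$ is thus necessary as well as sufficient for (2.1) with this $\zeta^*$. The characteristics may have arbitrary serial dependence.

Two variations widen the scope. The first removes any relation between $N$ and $T$ when the Riesz kernel is bounded and $N\to\infty$. The second needs no kernel. This matters for ReLU networks with continuous characteristics, whose span is infinite-dimensional.

**Proposition 2.** *(a) In Theorem 1, Assumptions 2(i) and 3 may be replaced by the following: $\mathcal A$ is a finite-dimensional Hilbert space, $m$ is its Riesz kernel, and $M=\sup_x|\pi(x)|^2=o(\min\{\sqrt T,N^{1/4}\})$.*

*(b) Let $w_j=\omega(x_{j,T})/N$ for a nonrandom function with $|\omega|\le1$, and suppose the laws of $x_{1,T},\dots,x_{N,T}$ average to $\mu$. Under Assumptions 1–2 and (3.2) with $M=1$, expansion (3.3) holds with $\zeta^*=\omega$. Adding Assumption 4 in the direction $\omega$ gives (2.1).*

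*(c) In (b), let $\omega=1$. Suppose each class has the form $\{h+c:h\in\mathcal H,\ |c|\le c_0\}$, where $c_0$ is fixed and $\|h-g\|_\infty\le c_0-1$ on $\mathcal H$. Then (2.1) holds without Assumption 4.*

Finally, let $\Phi$ be the spline basis and $\widehat\Gamma$ its Gram matrix under $\langle\cdot,\cdot\rangle_n$. The standard error (3.5) of LMNS can be written as

$$\widehat{\rm SE}^2=\frac1{T^2}\sum_t\widehat\xi_t^{\,2},\qquad \widehat\xi_t=\frac1N\sum_i\widehat\zeta(x_{i,t-1})\widehat e_{i,t},\qquad \widehat\zeta=\sum_jw_j\Phi(x_{j,T})'\widehat\Gamma^{-1}\Phi,$$

with residuals from the machine learning fit.

**Theorem 2** (Spline standard error)**.** *Under Assumptions 1–4 and the design and variance conditions in Assumption 5, the machine learning forecast satisfies $(\widehat z-z)/\widehat{\rm SE}\to^d\mathcal N(0,1)$.*

## 4 Conclusion

Under explicit representer and perturbation conditions, the common expansion follows from an identity, a first-order condition and one bound in terms of training loss. Proposition 1 shows that approximating the true function is not enough. We leave open whether these conditions hold for a neural network forecast of a single stock with continuous characteristics.

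## A Assumptions and Their Interpretation

### A.1 Assumptions

Constants do not depend on $N$ or $T$, but $M$ and $p(\mathcal G)$ may. Assumptions 2–4 apply to both classes.

**Assumption 1.** *(i) The paths $(x_{i,0},\dots,x_{i,T})$ are independent across $i$. Given $X$, the vectors $(v_t,u_{1,t},\dots,u_{N,t})$ are independent over $t$, with centered and uniformly sub-Gaussian coordinates.*

*(ii) The number of factors, the function $g_\beta$, and the eigenvalues of the covariance matrix of $(u_{1,t},\dots,u_{N,t})$ given $X$ are bounded by constants.*

**Assumption 2.** *(i) For some $p=p(\mathcal G)\ge1$ and all $\delta\in(0,1]$, at most $(CT/\delta)^p$ sup-norm balls of radius $\delta$ are needed to cover $\mathcal G$.*

*(ii) $d(g,\mathcal G)=O(1/T)$, and $\sup_{h\in\mathcal G}\|h-g\|_\infty\le B$ for a constant $B$.*

**Assumption 3.** *One nonrandom kernel $m$, with $|m|\le M$, satisfies (3.2) and*

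$$\max_j\sup_{h\in\mathcal G}\big|(h-g)(x_{j,T})-\langle h-g,m_j\rangle\big|=o_P(T^{-1/2}). \tag{A.1}$$

**Assumption 4.** *For some $\tau_T>0$ with $M^2\tau_T=o(T^{-1/2})$,*

$$d(\widehat g\pm\tau_T\psi,\ \mathcal G)=o_P(\tau_TT^{-1/2}),$$

*either for $\psi=\zeta^*$ or uniformly over $\psi\in\{m_1,\dots,m_N\}$.*

The last assumption is used only in Theorem 2. Define $\xi_t$ like $\widehat\xi_t$, with $e$ in place of $\widehat e$, and let

$$\Lambda=\max_t\frac1N\sum_i\widehat\zeta(x_{i,t-1})^2,\qquad s^2=\frac1T\sum_t\operatorname{Var}(\xi_t\mid X).$$

**Assumption 5.** *With probability tending to one, $\widehat\Gamma$ is invertible and the fit over $\mathcal G_B\subset\operatorname{span}\Phi$ is the ordinary least squares fit. Also, $\Lambda=o_P(\sqrt T)$, $1/s=O_P(1)$, and $p(\mathcal G_{\rm ML})\log(NT)=O(\min\{N,T\}/\sqrt T)$.*

### A.2 Relation to the original conditions

Assumptions 1(i) and 2(i), and the first half of 2(ii), come from LMNS. We read their covering bound for $\delta\le1$, since its right side vanishes as $\delta\to\infty$. The eigenvalue bound is the meaning of "idiosyncratic" in Chamberlain and Rothschild (1983). Without some such restriction, $u$ could contain a common factor missing from (2.1).

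The Riesz kernel satisfies (A.1) whenever $M=o(\sqrt T)$. Indeed, take $g_0\in\mathcal G$ with $\|g_0-g\|_\infty=O(1/T)$. The kernel reproduces $h-g_0\in\mathcal A$ exactly, so the left side of (A.1) is $O((1+M)/T)$.

Assumption 4 replaces (2.2), and is imposed only at the fitted function. For bounded $M$, the accuracy in (2.2) suffices. Suppose $d(\widehat g\pm\tau m_j,\mathcal G)\le\varphi$ for all $j$ and $0\le\tau\le T^{-1/2}$, where $0<\varphi=o(1/T)$. Then $\tau_T=\sqrt\varphi$ satisfies Assumption 4.

By Proposition 1(a), the printed conditions imply Assumptions 2–4 with $m=0$ and $M=0$. The proof below does not use Assumption 1 in that case.

## B Proofs

### B.1 Proof of Theorem 1

If $M=0$, then $\zeta^*=0$ and the theorem follows from (A.1). Let $M>0$, fix either class, and write

$$\nu=\min\{N,T\},\qquad \ell=p\log(NT),\qquad \kappa=M\sqrt{\nu/N}.$$

By Assumption 1, there is a constant $\sigma>0$ with $\mathbb E[\exp(be_{i,t})\mid X]\le\exp(\sigma^2b^2/2)$ for all real $b$. In particular, $\|e\|_n=O_P(1)$. For $X$-measurable $b_1,\dots,b_N$, Hölder's inequality gives

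$$\mathbb E\Big[\exp\Big(\frac1N\sum_ib_ie_{i,t}\Big)\,\Big|\,X\Big]\le\exp\Big(\frac{\sigma^2}{2N}\sum_ib_i^2\Big), \tag{B.1}$$

whatever the dependence across assets.

**Lemma 1.** *Under Assumptions 1–2, there is a random variable $R=O_P(\ell/\nu)$ such that, for all $h\in\mathcal G$ and $j\le N$,*

$$\kappa^{-1}|D_j(h-g)|+\tfrac12\|h-g\|_n^2\le Q(h)-Q(g)+R .$$

*Proof.* Put $\Delta=h-g$ and $\psi=\pm m_j/\kappa$, so that $|\Delta|\le B$ and $|\psi|\le\sqrt{N/\nu}$. Since $Q(h)-Q(g)=\|\Delta\|_n^2-2\langle e,\Delta\rangle_n$, we need an upper bound on

$$S=\langle\Delta,\psi\rangle-\langle\Delta,\psi\rangle_n+2\langle e,\Delta\rangle_n-\tfrac12\|\Delta\|_n^2$$

that is uniform in $h$, $j$ and the sign. Set

$$K=(1+B)\sqrt{N/\nu},\qquad \lambda=\nu\min\Big\{\frac1{8\sigma^2},\ \frac1{4(1+B)^2}\Big\},$$

so that $K\ge B$ and $\lambda K^2/N\le1/4$. We first show that $\mathbb E\exp(\lambda S)\le2$ for each fixed $h$, $j$ and sign.

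*Step 1: dates.* Apply (B.1) with $b_i=2\lambda\Delta(x_{i,t-1})/T$ and multiply over $t$:

$$\mathbb E\big[\exp(2\lambda\langle e,\Delta\rangle_n)\mid X\big]\le\exp\big(2\sigma^2\lambda^2\|\Delta\|_n^2/T\big)\le\exp\big(\lambda\|\Delta\|_n^2/4\big).$$

Therefore

$$\mathbb E\exp(\lambda S)\le\mathbb E\exp\Big(\lambda\langle\Delta,\psi\rangle-\sum_ia_i\Big),\qquad a_i=\frac\lambda{NT}\sum_t\big(\psi\Delta+\tfrac14\Delta^2\big)(x_{i,t-1}). \tag{B.2}$$

*Step 2: assets.* We have $|\psi\Delta+\Delta^2/4|\le K|\Delta|\le K^2$, so $|a_i|\le1/4$. Suppose for the moment that $\psi$ is nonrandom. Then the $a_i$ are independent. By the definition of $\mu$ and Jensen's inequality,

$$\sum_i\mathbb Ea_i=\lambda\langle\Delta,\psi\rangle+\frac\lambda4\|\Delta\|^2,\qquad \sum_i\mathbb Ea_i^2\le\frac{\lambda^2K^2}N\|\Delta\|^2\le\frac\lambda4\|\Delta\|^2 .$$

Since $\exp(-a)\le1-a+a^2$ for $|a|\le1$, we get $\mathbb E\exp(-a_i)\le\exp(-\mathbb Ea_i+\mathbb Ea_i^2)$. The right side of (B.2) is then at most $1$.

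In fact $\psi$ depends on $x_{j,T}$. Keep $\psi$ as it is, but evaluate $a_j$ along an independent copy of the path of asset $j$. This changes the exponent by at most $1/2$. The modified panel has the original law and is independent of $\psi$, so the preceding bound applies conditionally on $x_{j,T}$. Hence $\mathbb E\exp(\lambda S)\le\exp(1/2)\le2$.

*Step 3: union bound.* Let $\delta=1/(NT)$. Assumption 2(i), at radius $\delta/2$, gives a $\delta$-net inside $\mathcal G$ with $L\le(2CNT^2)^p$ elements. Take the maximum of $S$ over the net, the $N$ assets and the two signs. Markov's inequality gives

$$P\big(\lambda\max S>\log(4NL)+r\big)\le\exp(-r)\qquad\text{for all }r>0.$$

This maximum is thus at most $O_P(\ell/\nu)$. Moving $h$ to its nearest net point changes $S$ by at most $\delta(2\sqrt{N/\nu}+2\|e\|_n+B)=O_P(1/T)$. ∎

We now prove the theorem. For any function $k$, the optimality of $\widehat g$ and the triangle inequality give $\|\widehat e\|_n\le\|y-k\|_n+d(k,\mathcal G)$. Since $a^2-b^2\le2a(a-b)$,

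$$Q(\widehat g)-Q(k)\le2\|\widehat e\|_n\,d(k,\mathcal G), \tag{B.3}$$

where $\|\widehat e\|_n\le\|e\|_n+B=O_P(1)$.

First take $k=g$. The right side of (B.3) is $O_P(1/T)$, so Lemma 1 and (3.2) give

$$\max_j|D_j(\widehat\Delta)|=O_P\Big(\frac{M\ell}{\sqrt{N\nu}}\Big)=o_P(T^{-1/2}). \tag{B.4}$$

This disposes of the last term of (3.1). The fourth term is $o_P(T^{-1/2})$ by (A.1). Given $X$, the third term has mean zero and variance $O(M^2/(NT))=o(1/T)$, by Assumption 1, $|\zeta^*|\le M$ and (3.2). This proves (3.3).

Next take $k=\widehat g\pm\tau_T\psi$, with $\psi$ as in Assumption 4. The left side of (B.3) equals $\pm2\tau_T\langle\widehat e,\psi\rangle_n-\tau_T^2\|\psi\|_n^2$. Hence

$$|\langle\widehat e,\psi\rangle_n|\le\frac{\tau_TM^2}2+\frac{\|\widehat e\|_n}{\tau_T}\max_\pm d(\widehat g\pm\tau_T\psi,\mathcal G)=o_P(T^{-1/2}).$$

Because $\sum_j|w_j|\le1$, either form of Assumption 4 yields $\langle\widehat e,\zeta^*\rangle_n=o_P(T^{-1/2})$. ∎

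### B.2 Proof of Proposition 1

(a) Fix $\epsilon>\varphi_{\mathcal G}$. Some $k\in\mathcal G$ lies within $\epsilon$ of $g$ and of every element of $\tau_Tg+\mathcal G$. That translate, and hence $\mathcal G$ itself, has diameter at most $2\epsilon$. So every $h\in\mathcal G$ satisfies $\|h-g\|_\infty\le\|h-k\|_\infty+\|k-g\|_\infty\le3\epsilon$. Letting $\epsilon\downarrow\varphi_{\mathcal G}$ gives the bound, and $|\widehat z-z|\le3\varphi_{\mathcal G}=o(1/T)$.

(b) Let $N=4T$. Place a quarter of the assets permanently at each corner of $[-1,1]^2$, and forecast one asset located at $(1,1)$. Take $g=0$, $u=0$, $g_\beta(x)=x_1x_2$, and independent standard normal $v_t$ with average $\bar v$.

Let $\mathcal G_{\rm ML}$ consist of networks with one hidden layer of two ReLU units. Let $\mathcal G_B$ consist of additive B-splines $h_1(x_1)+h_2(x_2)$ with $J\asymp\log T$ basis functions. Restrict all parameters to $[-1,1]$. Both classes contain $g$ and satisfy $\tau_Tg+\mathcal G=\mathcal G$, so all approximation errors are zero. The covering exponents are $O(1)$ and $J$, so every rate condition of LMNS holds.

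The unrestricted least squares fit on the corners is $\bar v\,x_1x_2$. There it equals the network

$$\bar v\,\big[(x_1+x_2)_++(-x_1-x_2)_+-1\big].$$

The network forecast is therefore $\bar v$ whenever $|\bar v|\le1$. On the corners, $x_1x_2$ is orthogonal to every additive function, so the spline forecast is $0$. A common expansion would force $\sqrt T\bar v=o_P(1)$, but this variable is standard normal. ∎

The example satisfies Assumptions 1–3 with $m(x,x')=4\cdot1\{x=x'\}$. So Assumption 4 cannot simply be deleted from Theorem 1.

### B.3 Proof of Proposition 2

(a) We may assume $\mathcal A\ne\{0\}$, so $M\ge1$. Condition (A.1) was checked in Appendix A.2, and $M^2=o(N)$. It remains to recover the conclusion of (B.4).

The sample Gram matrix $\widehat\Sigma$ of $\pi$ has mean $I$. It is an average of $N$ independent matrices of Frobenius norm at most $M$, so $\|\widehat\Sigma-I\|_F=O_P(M/\sqrt N)=o_P(1)$.

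Write $\widehat g-g_0=\theta'\pi$, with $g_0$ as in Appendix A.2. The inequality $Q(\widehat g)\le Q(g_0)$ reads $\theta'\widehat\Sigma\theta\le2\theta'\langle y-g_0,\pi\rangle_n$. Conditional independence over dates gives $\mathbb E|\langle e,\pi\rangle_n|^2\le\sigma^2M/T$, and $|\langle g-g_0,\pi\rangle_n|=O(\sqrt M/T)$. Thus $|\theta|=O_P(\sqrt{M/T})$. Uniformly in $j$,

$$D_j(\widehat\Delta)=\pi(x_{j,T})'(I-\widehat\Sigma)\theta+O(M/T)=O_P\big(M^2/\sqrt{NT}+M/T\big)=o_P(T^{-1/2}).$$

(b) Here $\widehat z-z=\langle e-\widehat e,\omega\rangle_n+D(\widehat\Delta)$, where

$$D(\Delta)=\frac1N\sum_i(\omega\Delta)(x_{i,T})-\langle\Delta,\omega\rangle_n .$$

It suffices to prove Lemma 1 with $D$ in place of $D_j$. Take $\psi=\pm\omega/\kappa$ and divide $\lambda$ by four. The exponent in (B.2) becomes $-\sum_i\tilde a_i$, where $\tilde a_i=a_i-\lambda(\psi\Delta)(x_{i,T})/N$. These variables are independent and satisfy $|\tilde a_i|\le1$. Moreover,

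$$\sum_i\mathbb E\tilde a_i^2\le\frac{4\lambda^2K^2}N\|\Delta\|^2\le\frac\lambda4\|\Delta\|^2=\sum_i\mathbb E\tilde a_i .$$

So $\mathbb E\exp(\lambda S)\le1$ as in Step 2. The rest of Appendix B.1 is unchanged.

(c) For any $h\in\mathcal H$, the best unrestricted intercept is $\langle y-h,1\rangle_n$. Its absolute value is at most $c_0-1+|\langle e,1\rangle_n|$, and $\langle e,1\rangle_n=O_P(T^{-1/2})$. With probability tending to one, this intercept is feasible for every $h$. Then $\langle\widehat e,1\rangle_n=0$, and (3.3) reduces to (2.1). ∎

### B.4 Proof of Theorem 2

With probability tending to one, the spline forecast is $\langle y,\widehat\zeta\rangle_n$. Every $h\in\operatorname{span}\Phi$ satisfies $\langle h,\widehat\zeta\rangle_n=\sum_jw_jh(x_{j,T})$. Choosing $h$ within $O(1/T)$ of $g$ shows that the spline forecast error is $T^{-1}\sum_t\xi_t+O((1+\sqrt\Lambda)/T)$. By Theorem 1, the two forecasts differ by $o_P(T^{-1/2})$. The machine learning forecast therefore satisfies

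$$\widehat z-z=\frac1T\sum_t\xi_t+o_P(T^{-1/2}).$$

Given $X$, the $\xi_t$ are independent and centered. By (B.1) they are sub-Gaussian with variance proxy $\sigma^2\Lambda$, so

$$T^{-2}\sum_t\mathbb E[\xi_t^4\mid X]=O(\Lambda^2/T)=o_P(1).$$

Since $1/s=O_P(1)$, Lyapunov's theorem applied conditionally on $X$ gives $\sum_t\xi_t/(s\sqrt T)\to^d\mathcal N(0,1)$. Chebyshev's inequality gives $T^{-1}\sum_t\xi_t^2=s^2+o_P(1)$.

Lemma 1 and (B.3) also give $\|\widehat\Delta\|_n^2=O_P(\ell/\nu)=O_P(T^{-1/2})$ for the machine learning fit. By Cauchy–Schwarz,

$$\frac1T\sum_t(\widehat\xi_t-\xi_t)^2\le\Lambda\|\widehat\Delta\|_n^2=o_P(1).$$

Hence $\sqrt T\,\widehat{\rm SE}/s\to^P1$, and Slutsky's lemma completes the proof. ∎
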